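\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{A Short Convergence Proof for Distributed Actor-Critic in Reward-Coupled Multi-Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits TD-RDAC, the distributed actor-critic algorithm of Liu, Wei and Ying for networks in which agents interact only through their rewards. Their main theorem bounds the smallest expected squared gradient norm over $T$ iterations by $O\big(NS_{\max}A_{\max}(1-\gamma)^{-4}\sqrt{\log T/T}\big)$. We give a short, self-contained proof. It rests on two observations: (i) the error of the critic matters only through the squared bias of the gradient estimate, and (ii) the cross term of tabular TD learning telescopes along the trajectory, so the critic obeys a scalar recursion. No stationary distribution, Lyapunov matrix equation or stochastic approximation theorem is used. For large $T$, the proof also gives the sharper bound $O\big(N(1-\gamma)^{-4}/\sqrt T\big)$.
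\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), each agent acts on local information while the team optimizes a network-wide objective. Liu, Wei and Ying \cite{LWY} studied the reward-coupled case (REC-MARL), where every agent controls its own Markov chain and its neighbors affect only its reward. Access control and power control in wireless networks have this form. In their algorithm, TD-RDAC, each agent learns a value table for its neighborhood by temporal-difference (TD) learning, and then takes a policy gradient step on an objective $L$ with a log-barrier regularizer. Their main result \cite[Theorem 3]{LWY} states that, for large $T$, inner loops of length of order $T$ and a learning rate of order $1/\sqrt T$,
\begin{equation}\label{eq:target}
\min_{1\le t\le T}\E\|\nabla L(\theta^t)\|^2
= O\left(\frac{NS_{\max}A_{\max}}{(1-\gamma)^4}\sqrt{\frac{\log T}{T}}\right).
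\end{equation}
Here $N$ is the number of agents, $\gamma$ is the discount factor, and $S_{\max},A_{\max}$ bound the sizes of the local state and action spaces.

The proof in \cite{LWY}, which is the only one we know, has three layers. Smoothness is obtained by differentiating the Bellman resolvent twice and bounding the Hessian of the product policy block by block. The gradient error is then split into three parts, one of which is handled by the Azuma--Hoeffding inequality. Finally, the critic is written as a linear stochastic approximation, and the finite-time theorem of Srikant and Ying \cite{SY} is applied through its ODE and Lyapunov equation.

This paper proves \eqref{eq:target} from first principles. The contributions are the following.
\begin{itemize}
\item We replace the stochastic approximation theorem by a direct argument of about half a page (Lemma \ref{lem:critic}). The potential is the squared error of the table minus a small multiple of the squared error at the current state. This correction cancels the cross term of the TD update.
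\item We treat the actor with two standard tools, each proved in a few lines: the likelihood-ratio identity (Lemmas \ref{lem:grad} and \ref{lem:smooth}) and the ascent inequality for biased gradients (Theorem \ref{thm:inexact}). The critic then contributes only a lower-order term, and the factors $S_{\max}A_{\max}$ and $\sqrt{\log T}$ disappear (Theorem \ref{thm:main}).
\item The critic's constants depend on the current policy, whereas \cite{LWY} treats them as fixed. We justify this by showing that the barrier keeps all action probabilities away from zero with high probability (Lemma \ref{lem:floor}). A reader who assumes uniform constants can skip this lemma.
\end{itemize}

\subsection*{Related Work}
{\it Networked MARL:} The model, the algorithm and the decomposition in Lemma \ref{lem:grad} are due to \cite{LWY}, which builds on the scalable actor-critic framework of \cite{QWL}. The work \cite{DWYR} considers reward-coupled networks with coupled policies and proves asymptotic stationarity for a different algorithm that keeps no value table.

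{\it Policy gradient:} The likelihood-ratio formula is classical \cite{Wil,SMSM}. A smoothness constant of order $(1-\gamma)^{-2}$ was derived from trajectory likelihoods in \cite{YGL}, and Lemma \ref{lem:smooth} adapts that idea to product policies. Theorem \ref{thm:inexact} is the usual nonconvex stochastic gradient argument \cite{GL} with a squared bias term, as in \cite{AS}. The work \cite{MK} also views a double-loop actor-critic as a biased gradient method; its critic is projected, averaged and trained on a separate trajectory. The log-barrier objective comes from \cite{AKLM}. Lemma \ref{lem:floor} is an exponential drift argument in the manner of Hajek \cite{Haj}. Conservation of the sum of the logits and a high-probability lower bound on them are also used in \cite{Lat} for unregularized bandits.

{\it TD learning:} The classical analysis \cite{TVR} bounds the cross term using the fact that consecutive states have the same law under the stationary distribution. The finite-time analyses \cite{BRS,SY}, and the simplified one of Mitra \cite{Mit}, transfer this bound to a trajectory by comparing each update with its stationary mean over a mixing time. These works cover linear function approximation, which TD-RDAC does not need. We borrow their device of conditioning on an earlier iterate, but make no comparison with stationarity. Summing a squared-distance potential along the observed sequence goes back to Schapire and Warmuth \cite{SW}, who obtained cumulative loss bounds for a variant of TD($\lambda$). Lemma \ref{lem:critic} uses this viewpoint to bound the last iterate.

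\section{Model}\label{sec:model}
There are $N$ agents on an undirected graph, and $\cN(n)$ consists of agent $n$ and its neighbors. Agent $n$ has finite state and action spaces $\cS_n,\cA_n$, a kernel $\mathcal P_n(s_n'|s_n,a_n)$, and a reward $r_n(s_{\cN(n)},a_{\cN(n)})$. As in the proofs of \cite{LWY}, rewards lie in $[0,1]$. The agent follows the softmax policy $\pi_{\theta_n}(a|s)\propto e^{\theta_n(s,a)}$. Given the current states, the agents act and move independently. The initial global state has an arbitrary law $\rho$.

Write $r_k(h)$ for the reward of agent $k$ at time $h\ge0$. For $\gamma\in(0,1)$ and $\lambda>0$, the value and the regularized objective are
\[
J(\theta)=\frac1N\sum_{k=1}^N\sum_{h\ge0}\gamma^h\,\E\, r_k(h),\qquad
L(\theta)=J(\theta)+\sum_{n=1}^N\frac{\lambda}{|\cS_n||\cA_n|}\sum_{s,a}\log\pi_{\theta_n}(a|s).
\]
The norm $\|\cdot\|$ is Euclidean. Throughout, $\theta^1$ is the initial parameter and
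\[
B=\frac1{1-\gamma},\qquad \beta=B^2+\lambda,\qquad \Delta=\sup_\theta L(\theta)-L(\theta^1).
\]
The uniform policy maximizes the barrier term, so $\Delta\le B$ when $\theta^1=0$.

Let $\cF_h$ be the history of a trajectory up to and including the global state $s(h)$, and let $x_k(h)=s_{\cN(k)}(h)$. Given $\cF_h$, the law of the future of the agents in $\cN(k)$ depends only on $x_k(h)$ and on their own parameters. In particular, $x_k(h)$ is a Markov chain with transition matrix
\[
P_k^\theta=\bigotimes_{n\in\cN(k)}M_n^\theta,\qquad
M_n^\theta(s,s')=\sum_a\pi_{\theta_n}(a|s)\,\mathcal P_n(s'|s,a).
\]
Define the local value function, the TD error of a table $v$, and the score by
\begin{align*}
V_k(x)&=\E\Big[\sum_{h\ge0}\gamma^hr_k(h)\,\Big|\,x_k(0)=x\Big]\in[0,B],\\
\delta_k(h;v)&=r_k(h)+\gamma v(x_k(h+1))-v(x_k(h)),\\
\psi_n(h)&=\nabla_{\theta_n}\log\pi_{\theta_n}(a_n(h)|s_n(h)).
\end{align*}
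The $(s,a)$ entry of $\psi_n(h)$ is $\one_{\{s_n(h)=s\}}\big(\one_{\{a_n(h)=a\}}-\pi_{\theta_n}(a|s)\big)$. This formula and the Bellman equation give
\begin{equation}\label{eq:basic}
\|\psi_n(h)\|\le\sqrt2,\qquad \E[\psi_n(h)\mid\cF_h]=0,\qquad \E[\delta_k(h;V_k)\mid\cF_h]=0.
\end{equation}

\section{Decomposition of the Policy Gradient and Smoothness}
We need two facts about the objective. Both are proved in Appendix \ref{app:objective} by differentiating the probability of a finite trajectory. The first is the decomposition of \cite{LWY}, written with TD errors.

\begin{lemma}\label{lem:grad}
For every $\theta$ and every agent $n$,
\[
\nabla_{\theta_n}L(\theta)=\sum_{h\ge0}\gamma^h\,\E\Big[\frac1N\sum_{k\in\cN(n)}\delta_k(h;V_k)\,\psi_n(h)\Big]
+\frac{\lambda}{|\cS_n|}\Big(\frac1{|\cA_n|}-\pi_{\theta_n}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
For every $\theta$, the eigenvalues of $\nabla^2L(\theta)$ lie in $[-\beta,\beta]$.
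\end{lemma}

\begin{remark}
The constant $\beta$ does not depend on $N$. The corresponding constant in \cite{LWY} is of order $N^2B^3$.
\end{remark}

\section{Convergence of Distributed Policy Gradient Algorithms}
We first bound the gradient norm for an arbitrary gradient estimate, and then specialize to the estimate produced by TD learning.

\subsection{Policy Gradient with a Biased Estimate}
The following bound charges the sampling noise at rate $\eta$ and the bias through its square. Its proof is in Appendix \ref{app:inexact}.

\begin{theorem}\label{thm:inexact}
Let $\theta^{t+1}=\theta^t+\eta g^t$, where $\eta>0$ and the random vectors $g^t$ satisfy $\|g^t\|\le G$. Let $b^t=\E[g^t\mid\theta^t]-\nabla L(\theta^t)$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla L(\theta^t)\|^2\le\frac{2\Delta}{\eta T}+\beta\eta G^2+\frac1T\sum_{t=1}^T\E\|b^t\|^2 .
\]
\end{theorem}

\subsection{The Regularized Distributed Actor-Critic Algorithm}
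Algorithm \ref{alg} is TD-RDAC.\footnote{We state the update that is analyzed in \cite[Appendix C]{LWY}, with time counted from $0$ as in the definition of the value function. The pseudocode in \cite{LWY} differs from that appendix in two places: it has an extra factor $1/(1-\gamma)$ in the gradient estimate, and it omits $\eta$ in front of the barrier gradient.} The critic restarts from zero in every outer iteration, and the actor reuses the trajectory on which the critic was trained.

\begin{algorithm}[ht]
\caption{TD-RDAC \cite{LWY}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Draw $s(0)\sim\rho$ and follow $\pi_{\theta^t}$ for $H$ steps.
\STATE {\bf Critic:} each agent $k$ sets $v_k^0=0$. For $h=0,\dots,H-1$, it obtains $v_k^{h+1}$ from $v_k^h$ by adding $\alpha\,\delta_k(h;v_k^h)$ to the entry $x_k(h)$.
\STATE {\bf Actor:} each agent $n$ sets $\theta_n^{t+1}=\theta_n^t+\eta g_n^t$, where
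\[
g_n^t=\sum_{h=0}^{H-1}\gamma^h\frac1N\sum_{k\in\cN(n)}\delta_k(h;v_k^H)\,\psi_n(h)
+\frac{\lambda}{|\cS_n|}\Big(\frac1{|\cA_n|}-\pi_{\theta_n^t}\Big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our only assumption concerns the uniform policy $\theta=0$.

\begin{assumption}\label{ass}
Each matrix $M_n^0$ is irreducible and aperiodic. Equivalently, there are $m\ge1$ and $p_0>0$ such that every entry of every $(M_n^0)^m$ is at least $p_0$.
\end{assumption}

\begin{remark}
This asks no more than \cite{LWY} uses. Assumption 2 there requires geometric convergence to a stationary law under every policy. The proof there also takes a solution of the Lyapunov equation $\tilde A^\top P+P\tilde A=-I$, where $\tilde A$ has the diagonal matrix of stationary probabilities as a factor. A solution exists only if $\tilde A$ is nonsingular, so the stationary law must have full support. Together these imply Assumption \ref{ass}. Full support is left implicit in \cite{LWY}, but it cannot be dropped: Appendix \ref{app:example} shows that \eqref{eq:target} can fail without it. We do not need the positivity of the initial distribution assumed there.
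\end{remark}

We can now state the main result, which is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there is a constant $C$, depending only on the model, $\lambda$ and $\theta^1$, such that for all $T,H\ge1$, $\eta>0$ and $\alpha\in(0,1]$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla L(\theta^t)\|^2\le\frac{2\Delta}{\eta T}+2N\beta^3\eta
+C\Big(\alpha+e^{-\alpha H/C}+Te^{-1/(C\eta)}\Big).
\end{equation}
In particular, let $H=\Theta(T)$ and $C(\log T)/H\le\alpha=o(T^{-1/2})$, for example $\alpha=T^{-3/4}$.
\begin{enumerate}
\item[(i)] For any $\eta=\Theta(1/\sqrt T)$, the bound \eqref{eq:target} holds for all large $T$, with implied constant $1$.
\item[(ii)] If $\theta^1=0$, $\lambda\le2$ and $\eta=1/(\beta\sqrt T)$, then for all large $T$,
\[
\min_{1\le t\le T}\E\|\nabla L(\theta^t)\|^2\le\frac{25N}{(1-\gamma)^4\sqrt T}.
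\]
\end{enumerate}
\end{theorem}

Part (i) is \cite[Theorem 3]{LWY}. That statement leaves $\alpha$ open, and its proof takes a model-dependent multiple of $(\log H)/H$. Our range contains a step size of this form, as well as choices that require no knowledge of the model. The condition $\lambda\le 2$ in part (ii) follows, for $A_{\max}\ge2$, from the condition $\lambda N\log A_{\max}\le1$ used there. As in \cite{LWY}, how large $T$ must be depends on the model. Our constant $C$ is not optimized, and it can grow exponentially with the size of a neighborhood.

\section{Conclusion}
We proved the convergence theorem for TD-RDAC with a likelihood-ratio calculation and three scalar recursions: one for the objective, one for the critic and one for a single logit. The argument assumes ergodicity only for the uniform policy, and it removes the factor $S_{\max}A_{\max}\sqrt{\log T}$ from the rate.

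\appendix

\section{Gradient and Smoothness of the Objective}\label{app:objective}
The probability of a path $(s(0),a(0),\dots,s(j),a(j))$ is $e^{\ell}$ times a factor that does not depend on $\theta$, where
\[
\ell=\sum_{h\le j}\sum_{n}\log\pi_{\theta_n}(a_n(h)|s_n(h)).
\]
Let primes denote derivatives in $\theta$ along a unit vector $z=(z_1,\dots,z_N)$. For any function $f$ of this path,
\begin{equation}\label{eq:lr}
(\E f)'=\E[f\ell'],\qquad (\E f)''=\E[f(\ell')^2]-\E[f(-\ell'')].
\end{equation}
For $f=r_k(j)$ these derivatives are bounded by a polynomial in $j$, uniformly in $\theta$. Hence the series defining $J$ may be differentiated twice term by term.

\subsection{Proof of Lemma \ref{lem:grad}}
If $k\notin\cN(n)$, then $n\notin\cN(k)$, so $\E\,r_k(j)$ does not depend on $\theta_n$. If $k\in\cN(n)$, then \eqref{eq:lr} gives
\[
\nabla_{\theta_n}\sum_{j\ge0}\gamma^j\E\,r_k(j)
=\sum_{h\ge0}\gamma^h\,\E\Big[\psi_n(h)\sum_{j\ge h}\gamma^{j-h}r_k(j)\Big].
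\]
Conditioning on $\cF_{h+1}$ turns the inner sum into $r_k(h)+\gamma V_k(x_k(h+1))$. Subtracting $V_k(x_k(h))$ changes nothing, because $\E[\psi_n(h)\mid\cF_h]=0$. Summing over $k$, dividing by $N$ and adding the gradient of the barrier proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
For the softmax policy,
\[
(\log\pi_{\theta_n}(a|s))''=-\operatorname{Var}_{b\sim\pi_{\theta_n}(\cdot|s)}z_n(s,b)\in[-\|z_n\|^2,0].
\]
So the second derivative of the barrier lies in $[-\lambda,0]$, and $0\le-\ell''\le j+1$. Taking $f=1$ in \eqref{eq:lr} gives $\E[(\ell')^2]=\E[-\ell'']\le j+1$. For $f=r_k(j)\in[0,1]$, the derivative $(\E f)''$ is therefore a difference of two numbers in $[0,j+1]$. It follows that $|L''|\le\sum_{j\ge0}(j+1)\gamma^j+\lambda=\beta$. \qed

\section{Proof of Theorem \ref{thm:inexact}}\label{app:inexact}
Lemma \ref{lem:smooth} and Taylor's theorem give
\[
L(\theta^{t+1})-L(\theta^t)\ge\eta\langle\nabla L(\theta^t),g^t\rangle-\tfrac12\beta\eta^2G^2 .
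\]
Given $\theta^t$, the inner product has mean
\[
\langle\nabla L(\theta^t),\nabla L(\theta^t)+b^t\rangle\ge\tfrac12\|\nabla L(\theta^t)\|^2-\tfrac12\|b^t\|^2.
\]
Take expectations and sum over $t$. The increments of $L$ add up to at most $\Delta$, and dividing by $\eta T/2$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
A critic step replaces one entry by a convex combination of itself and $r_k(h)+\gamma v_k^h(x_k(h+1))$. Since $1+\gamma B=B$, all tables stay in $[0,B]$ and all TD errors lie in $[-B,B]$. The barrier part of $g_n^t$ has norm at most $\lambda$. Hence, on every trajectory,
\begin{equation}\label{eq:size}
|g_n^t(s,a)|\le\beta,\qquad \|g^t\|^2\le N(\sqrt2B^2+\lambda)^2\le2N\beta^2 .
\end{equation}
By Theorem \ref{thm:inexact}, it remains to bound the bias.

\subsection{Bound on the critic error}
\begin{lemma}\label{lem:critic}
Fix $\theta$ and $k$, and suppose that every entry of $(P_k^\theta)^m$ is at least $p>0$. Then the critic run under $\pi_\theta$ satisfies
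\[
\E\|v_k^H-V_k\|^2\le\frac{B^2}{p}\Big(e^{-\alpha p(H-m)/B}+6m\alpha B\Big).
\]
\end{lemma}

\begin{proof}
Write $x_h=x_k(h)$ and $e_h=v_k^h-V_k$. We compare the total error with the error at the current state:
\[
w_h=\E\|e_h\|^2,\qquad u_h=\E\,e_h(x_h)^2 .
\]
The chain has at most $1/p$ states, so $w_h\le B^2/p$. This settles the case $H\le m$. Each step moves one entry of $e_h$ by at most $\alpha B$ within $[-B,B]$, so
\begin{equation}\label{eq:slow}
\sum_x\big|e_{h+1}(x)^2-e_h(x)^2\big|\le2\alpha B^2 .
\end{equation}

\emph{The cross term telescopes.} We have $\delta_k(h;v_k^h)=\delta_k(h;V_k)+\gamma e_h(x_{h+1})-e_h(x_h)$. The first term has mean zero given $\cF_h$ by \eqref{eq:basic}, and $e_h$ is $\cF_h$-measurable. Expanding the square,
\begin{align*}
w_{h+1}&\le w_h+2\alpha\,\E\big[\gamma e_h(x_h)e_h(x_{h+1})-e_h(x_h)^2\big]+\alpha^2B^2\\
&\le w_h-\alpha u_h+\alpha\gamma\,\E\,e_h(x_{h+1})^2+\alpha^2B^2\\
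&\le w_h-\alpha u_h+\alpha\gamma u_{h+1}+3\alpha^2B^2,
\end{align*}
where the second line uses $2\gamma ab\le a^2+\gamma b^2$ and the third uses \eqref{eq:slow}. For the potential $W_h=w_h-\alpha\gamma u_h$, this reads
\begin{equation}\label{eq:drift}
W_{h+1}\le W_h-\frac{\alpha}{B}\,u_h+3\alpha^2B^2 .
\end{equation}

\emph{The current state carries a fixed share of the error.} For $h\ge m$, applying \eqref{eq:slow} $m$ times gives
\begin{align*}
u_h-pw_h&=\E\sum_x\big(\one_{\{x_h=x\}}-p\big)e_h(x)^2\\
&\ge\E\sum_x\big(\one_{\{x_h=x\}}-p\big)e_{h-m}(x)^2-2m\alpha B^2 .
\end{align*}
The last expectation is nonnegative, because $\Pr(x_h=x\mid\cF_{h-m})\ge p$. Thus $u_h\ge pW_h-2m\alpha B^2$.

Substituting into \eqref{eq:drift}, we get
\[
W_{h+1}\le\Big(1-\frac{\alpha p}{B}\Big)W_h+5m\alpha^2B^2\qquad(h\ge m).
\]
Iterating from $W_m\le B^2/p$ gives $W_H\le (B^2/p)\big(e^{-\alpha p(H-m)/B}+5m\alpha B\big)$. The lemma follows since $w_H\le W_H+\alpha B^2$.
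\end{proof}

\subsection{Bound on the action probabilities}
The barrier pushes the logit of a rare action upward at a constant rate. The TD part of the update rarely moves that logit by much, however inaccurate the critic is.

\begin{lemma}\label{lem:floor}
There are $q\in(0,1)$ and $c>0$, depending only on $\gamma,\lambda,S_{\max},A_{\max}$ and $\theta^1$, such that for each $t$, with probability at least $1-NS_{\max}A_{\max}\,t\,e^{-c/\eta}$,
\[
\pi_{\theta_n^t}(a|s)\ge q/|\cA_n|\qquad\text{for all }n,s,a.
\]
\end{lemma}

\begin{proof}
Shift each row $\theta_n^1(s,\cdot)$ to have sum zero; this changes neither the policies nor the updates. The rows of $g_n^t$ sum to zero, so the rows of $\theta_n^t$ always do. Every row then has a nonnegative entry, and so $\pi_{\theta_n^t}(a|s)\le e^{\theta_n^t(s,a)}$. Put
\[
\kappa=\frac{\lambda}{S_{\max}A_{\max}},\qquad c=\frac{\kappa}{2\beta^2},\qquad
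R=\max\Big\{\|\theta^1\|_\infty,\ \log\frac{4\beta}{\kappa}\Big\}.
\]

Fix $n,s,a$, and write $y_t=\theta_n^t(s,a)$, $g=g_n^t(s,a)$ and $\pi=\pi_{\theta_n^t}(a|s)$. Given $\theta^t$, the $(s,a)$ entry of $\psi_n(h)$ has mean absolute value at most $2\pi$. Since TD errors are bounded by $B$,
\[
\E[g\mid\theta^t]\ge-2B^2\pi+\kappa-\lambda\pi\ge\kappa-2\beta\pi .
\]
Let $Y_t=e^{-c(y_t+R)/\eta}$. Then $Y_{t+1}=Y_te^{-cg}$, and $|cg|\le1/2$ by \eqref{eq:size}. If $y_t\le-R$, then $\pi\le\kappa/(4\beta)$, and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
\[
\E[e^{-cg}\mid\theta^t]\le1-c\kappa/2+c^2\beta^2=1 .
\]
If $y_t>-R$, then $Y_t<1$ and $Y_{t+1}\le e^{1/2}Y_t\le Y_t+1$. Since $Y_1\le1$, we obtain $\E Y_t\le t$. Markov's inequality now gives $\Pr(y_t<-R-1)\le te^{-c/\eta}$.

By a union bound, all entries of $\theta^t$ are at least $-R-1$ with the stated probability. As rows sum to zero, two entries of a row then differ by at most $A_{\max}(R+1)$. The claim follows with $q=e^{-A_{\max}(R+1)}$.
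\end{proof}

\subsection{Proving Theorem \ref{thm:main}}
Fix $t\le T$, let $V_k$ refer to the policy $\pi_{\theta^t}$, and set $\varepsilon_t^2=\max_k\E[\|v_k^H-V_k\|_\infty^2\mid\theta^t]\le B^2$. The inequality
\[
|\delta_k(h;v_k^H)-\delta_k(h;V_k)|\le2\|v_k^H-V_k\|_\infty
\]
holds on every trajectory, so it does not matter that the actor and the critic share their data. Compare $g_n^t$ with Lemma \ref{lem:grad}, using this inequality for $h<H$ and $|\delta_k(h;V_k)|\le B$ for $h\ge H$. This gives $\|b_n^t\|\le\sqrt2\,(2B\varepsilon_t+B^2\gamma^H)$, and hence
\[
\|b^t\|^2\le16NB^2\varepsilon_t^2+4NB^4\gamma^{2H}.
\]

On the event of Lemma \ref{lem:floor}, we have $M_n^{\theta^t}\ge qM_n^0$ entrywise. By Assumption \ref{ass}, every entry of $(P_k^{\theta^t})^m=\bigotimes_{n\in\cN(k)}(M_n^{\theta^t})^m$ is then at least $p=(q^mp_0)^D$, where $D=\max_k|\cN(k)|$. Use Lemma \ref{lem:critic} on this event and $\varepsilon_t\le B$ off it:
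\[
\E\|b^t\|^2\le16NB^4\Big(\frac{e^{-\alpha p(H-m)/B}+6m\alpha B}{p}+NS_{\max}A_{\max}Te^{-c/\eta}+\gamma^{2H}\Big).
\]
Since $e^{\alpha pm/B}\le e^m$ and $\gamma^{2H}\le e^{-\alpha H/B}$, the right side is at most $C(\alpha+e^{-\alpha H/C}+Te^{-1/(C\eta)})$ for a suitable $C$. Theorem \ref{thm:inexact} with $G^2=2N\beta^2$ now gives \eqref{eq:main}.

For the parameters in (i) and (ii), the last term of \eqref{eq:main} is $o(T^{-1/2})$, and a minimum is at most an average. In (i), the right side of \eqref{eq:main} is $O(T^{-1/2})$, so it is eventually below $NS_{\max}A_{\max}B^4\sqrt{\log T/T}$. In (ii), we have $\Delta\le B$ and $\beta\le3B^2$, so the first two terms add up to
\[
\frac{2\Delta\beta+2N\beta^2}{\sqrt T}\le\frac{6B^3+18NB^4}{\sqrt T}\le\frac{24NB^4}{\sqrt T},
\]
and the last term is eventually at most $1/\sqrt T$. \qed

\section{Failure in the Presence of Transient States}\label{app:example}
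This example is not used in the proof. Take one agent with states $\{0,1,2,3\}$, actions $\{\mathrm{go},\mathrm{stop}\}$, uniform $\rho$ and $\theta^1=0$. From state $0$, the action go leads to state $1$ with probability $1/2$. From state $1$, either action leads to state $2$ with probability $1/2$. All remaining transitions lead to state $3$. The reward is $1$ in state $2$ and $0$ elsewhere. Under every policy $\Pr(s(h)\ne3)\le2^{-h}$, so the chain mixes geometrically, uniformly over policies.

In each inner loop, the critic's entry at state $3$ stays zero. The entries at states $0$ and $1$ are updated only before any reward has been received, so they also stay zero. Thus $\delta(h;v^H)=0$ whenever $s(h)=0$. The barrier gradient vanishes on a uniform row, so $\theta^t(0,\cdot)=0$ for all $t$. However, $V(0)=\pi_\theta(\mathrm{go}|0)\gamma^2/4$ and the other values do not depend on $\theta$, which gives
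\[
\frac{\partial L}{\partial\theta(0,\mathrm{go})}(\theta^t)=\frac{\gamma^2}{64}\qquad\text{for all }t .
\]
Hence \eqref{eq:target} fails for every choice of $H$, $\alpha$ and $\eta$.

\end{document}
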